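# Can a Monopolist Buy Too Many Reviews? The Speed of Social Learning under Costly Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform sells a safe and a risky product, and pays consumers with private reporting costs to review the risky one. In the exponential bandit model of Zhang, Cheng and Weng, we ask whether this monopolist can learn faster than a social planner, and by how much. Contrary to their welfare comparison, he can, even under all of their assumptions. For smooth cost distributions with increasing virtual cost, he is weakly slower in all markets, including those where he pays everyone to report, exactly when the integral of the distribution function is log-concave. Our main result concerns priors $\alpha$ between the stopping cutoff $\alpha^*$ and the myopic cutoff. In every market, the supremum over cost distributions of his discounted probability of discovering a good product, divided by the planner's, is
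$$1+\frac{\alpha-\alpha^*}{1-\alpha}\exp\Big(-1-\frac{r}{\lambda\alpha}\Big),$$
where $r$ is the discount rate and $\lambda$ is the arrival rate of good news.

## 1 Introduction

Online platforms learn about new products from their customers. Writing a review takes effort, so many platforms pay for it. Since a platform cannot tell who would have written cheaply, a higher bonus also raises the payment to everyone who was already willing. This is the familiar problem of a monopsonist, and it suggests that a platform buys too few reviews.

Zhang, Cheng and Weng (2022), henceforth ZCW, build a model in which prices and review bonuses are chosen together. They find that the monopolist abandons the risky product at the efficient belief. Their Proposition 4.7 also states that, at every belief, he obtains reports with a weakly lower probability than the planner.

In this paper, we ask whether the monopolist can be ahead of the planner, and how far ahead. The monopsony argument leaves out one force. Whoever buys reviews can either pay expensive reviewers now or wait for cheap ones. The planner keeps the whole saving from waiting, while the monopolist shares it with the cheap reviewers. Waiting is therefore worth less to the monopolist, and he may rush.

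We first determine which force wins. Suppose that the cost distribution $H$ is smooth and has increasing virtual cost. Then the monopolist is weakly slower in every market, allowing markets in which he pays everyone to report, if and only if $\int_0^cH$ is log-concave. The condition says that the average rent per review rises with the bonus.

We then show that the assumptions of ZCW permit extreme reversals. In every market, and at every belief strictly between the stopping cutoff and one, some distribution satisfying their assumptions makes almost everyone report under monopoly and almost no one under the planner. The speed comparison in their Proposition 4.7 is thus false as stated. Their result on efficient stopping is unaffected.

Finally, we measure speed over the whole learning path, by the discounted probability that a good product is discovered. For priors at which the risky product is worth exploring but is not myopically better, we find the exact supremum of the monopolist's advantage over all cost distributions. It is the formula in the abstract. In particular, if such a prior is at most one half, the advantage is below 37%, although the ratio of current reporting rates is unbounded.

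## 2 Literature Review

The closest work is ZCW, whose model we use. The learning technology comes from Keller, Rady and Cripps (2005). The relation between the intensity of experimentation and the value function in Lemma 4.1 goes back to Moscarini and Smith (2001). Bergemann and Välimäki (2000) obtain excessive experimentation from price competition, whereas we have a single seller.

Paying for evaluations was proposed by Avery, Resnick and Zeckhauser (1999). Frazier et al. (2014) and Han, Kempe and Qiang (2015) study worst-case trade-offs between payments and rewards in bandit problems. Kremer, Mansour and Perry (2014) and Che and Hörner (2018) induce exploration through recommendations. These papers ask how to obtain enough exploration, and we ask when a seller buys too much.

Reversals of the static monopoly intuition are known in models without learning. Stiglitz (1976) compares monopolistic and efficient extraction of a resource. Lewis, Matthews and Burness (1979) show that the monopolist can extract too fast when demand elasticity rises with output. McAfee and te Velde (2008) and Gershkov and Moldovanu (2009) compare profit-maximizing and efficient sales to arriving buyers. Our reversal has the same economic source as in this literature. We add an exact condition in a learning model and a sharp bound on the size of the reversal.

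We borrow two tools. The link between log-concavity of $\int H$ and the average rent is in Bagnoli and Bergstrom (2005). The static inequality (A13) is a version of the smoothness argument of Syrgkanis and Tardos (2013) for first-price auctions.

## 3 Model Set Up

We work with the continuous-time limit in ZCW. Short-lived consumers choose between a safe product with flow utility $s$ and a risky product. A good risky product yields lump sums at rate $\lambda$, with expected flow value $g$. A bad one yields nothing. The discount rate is $r$. A *market* is a tuple $(r,\lambda,g,s)$ with $r,\lambda>0$ and $g>s>0$.

**Reporting Costs.** Each consumer has a private flow cost of reporting, drawn from $H$. We call $H$ *admissible* if its support is a bounded subset of $[0,\infty)$ containing $0$. Atoms are allowed, and indifferent consumers act as the seller wishes. Write $\bar c$ for the top of the support and $Q(q)=\min\{c\ge0:H(c)\ge q\}$. The following assumptions are imposed only where stated. Together they imply all the assumptions of ZCW.

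**Assumption 3.1.** $H$ has a smooth, strictly positive density $h$ on $[0,\bar c]$.

**Assumption 3.2.** The virtual cost $\beta(c)=c+H(c)/h(c)$ satisfies $\beta'>0$.

**Assumption 3.3.** $\bar c>(1+\lambda/r)(g-s)$.

**Learning.** Let $\alpha$ be the public belief that the product is good. If a fraction $q$ of consumers buy it and report, good news arrives at rate $\lambda q\alpha$ and moves the belief to one. Without news, $\dot\alpha=-\lambda q\alpha(1-\alpha)$.

**Payoffs.** Prices extract expected consumption utility. Consumers who do not report buy the myopically better product, worth $m(\alpha)=\max\{s,\alpha g\}$. To obtain the reporting rate $q$, the monopolist ($M$) posts the bonus $Q(q)$. The planner ($P$) counts only true reporting costs. The flow payoff of $j\in\{M,P\}$ is $(1-q)m(\alpha)+q\alpha g-C_j(q)$, where
$$C_M(q)=qQ(q),\qquad C_P(q)=\int_0^qQ(u)\,du.$$
The difference $R=C_M-C_P$ is the reviewers' rent. (This is the planner's objective as ZCW define it. Their formulas for his cost thresholds contain an additional factor $\lambda$, which is absent from that objective and which we do not use.)

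**Speed.** Let $V_j$ be the value function and $q_j(\alpha)$ the optimal reporting rate. Let $\tau_j\le\infty$ be the date of the first good news. The *discovery index* at prior $\alpha$ is
$$y_j(\alpha)=\mathbb E\big[e^{-r\tau_j}\mid\text{the product is good}\big].$$

## 4 Model Analysis

Proposition 4.3 says when the monopolist is too slow, and Proposition 4.4 shows that he can be far too fast. Our main result, Proposition 4.5, gives the sharp bound on his advantage. Omitted proofs are in the Appendix.

### 4.1 Value Functions

The stopping cutoff and the myopic cutoff are
$$\alpha^*=\frac{rs}{\lambda(g-s)+rg},\qquad \alpha^m=\frac sg.$$
Between them only reviewers buy the risky product, which ZCW call Partial Coverage. Define the option value of learning $v_j=rV_j-m$ and the value of a report
$$B_j(\alpha)=\alpha g-m(\alpha)+\lambda\alpha\Big[\frac gr-V_j(\alpha)-(1-\alpha)V_j'(\alpha)\Big].\tag{1}$$
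Let
$$\phi_j(B)=\max_{q\in[0,1]}\{qB-C_j(q)\}.\tag{2}$$
This convex function vanishes for $B\le0$. It is strictly increasing and unbounded on $[0,\infty)$. The next lemma extends the characterization in ZCW to all admissible distributions.

**Lemma 4.1.** *Let $H$ be admissible and $j\in\{M,P\}$.*

1. *Bellman equation: $V_j$ is convex and continuously differentiable on $(0,1)$, and $v_j=\phi_j(B_j)$. Moreover, $v_j=0$ for $\alpha\le\alpha^*$ and $B_j\ge0$ for $\alpha\ge\alpha^*$.*
2. *Monotonicity: $v_j$ and $B_j$ increase strictly from zero on $[\alpha^*,\alpha^m]$.*
3. *Policy: it is optimal to let $q_j$ maximize (2) at $B_j$, with $q_j=0$ where $v_j=0$. Where $v_j>0$, the maximizer is unique except at countably many beliefs.*
4. *Marginal reviewer: under Assumptions 3.1 and 3.2, $q_j=H(c_j)$, where $I_j(c_j)=\min\{v_j,I_j(\bar c)\}$ for the strictly increasing functions*
$$I_M(c)=\frac{H(c)^2}{h(c)},\qquad I_P(c)=\int_0^cH(u)\,du.$$

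We use the policy in part 3 throughout. The interior first-order conditions are $\beta(c_M)=B_M$ and $c_P=B_P$. The argument in ZCW infers $c_M<c_P$ from $\beta(c)>c$. This would be valid if $B_M\le B_P$, but under Partial Coverage the ranking goes the other way.

**Fact 4.2.** *For admissible $H$, we have $v_M\le v_P$ everywhere and $B_M\ge B_P$ on $[\alpha^*,\alpha^m]$.*

*Proof.* The first claim follows from $C_M\ge C_P$. Put $D=v_P-v_M$. By (1),
$$B_M-B_P=\frac\lambda r\,\alpha\,[D+(1-\alpha)D'].\tag{3}$$
If the second claim fails, then $B_M<B_P$ on some $(\alpha_1,\alpha_2]\subset[\alpha^*,\alpha^m]$, with equality at $\alpha_1$. By (3), $D(\alpha_2)<D(\alpha_1)$.

On the other hand, the monopolist never posts a bonus above $B$, so $\phi_M'\le H=\phi_P'$ almost everywhere. Hence $\phi_P-\phi_M$ is nondecreasing. Since $B_M$ is increasing,
$$D(\alpha_2)\ge(\phi_P-\phi_M)(B_M(\alpha_2))\ge(\phi_P-\phi_M)(B_M(\alpha_1))=D(\alpha_1),$$
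a contradiction. ∎

### 4.2 Comparison of Learning Speeds

**Proposition 4.3.** *Let $H$ satisfy Assumptions 3.1 and 3.2. The following are equivalent, where markets are not restricted by Assumption 3.3.*

1. *The function $\int_0^cH$ is log-concave on $(0,\bar c]$.*
2. *In every market, $q_M\le q_P$ at every belief.*
3. *In every market, $y_M\le y_P$ at every prior.*

Under a bonus $b$, the average rent per review is $\mathbb E[b-c\mid c\le b]=I_P(b)/H(b)$. Condition 1 says that this is nondecreasing in $b$. Reaching a given belief takes a fixed number of reviews, so the monopolist distorts speed in the direction that lowers the rent per review.

The condition holds whenever $H$ is log-concave, because then $\beta'\ge1$ and $I_M'=H\beta'\ge I_P'$. This covers the uniform examples in ZCW. Their assumptions, however, require only $\beta'>0$.

**Proposition 4.4.** *Let $0<\varepsilon<1$.*

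1. *For every market and every $\alpha\in(\alpha^*,1)$, some $H$ satisfying Assumptions 3.1–3.3 gives $q_M(\alpha)>1-\varepsilon$ and $q_P(\alpha)<\varepsilon$.*
2. *For some market, some $H$ satisfying Assumptions 3.1–3.3 gives $y_M(\alpha^m)>1-\varepsilon$ and $y_P(\alpha^m)<\varepsilon$.*

Both parts start from the family
$$H(c)=\frac{\rho c}{p-c},\qquad 0\le c\le\bar c=\frac p{1+\rho},\tag{4}$$
with $p,\rho>0$. Its virtual cost $2c-c^2/p$ is increasing. For small $\rho$, most consumers have a cost close to $p$ and a few are much cheaper. The planner waits for those few, and the monopolist pays everyone.

### 4.3 The Monopolist's Largest Advantage

Part 2 of Proposition 4.4 lets the market and the prior vary with $\varepsilon$. We now fix both.

**Proposition 4.5.** *For every market and every prior $\alpha\in(\alpha^*,\alpha^m]$,*
$$\sup_{H\text{ admissible}}\ \frac{y_M(\alpha)}{y_P(\alpha)}=K(\alpha):=1+\frac{\alpha-\alpha^*}{1-\alpha}\exp\Big(-1-\frac r{\lambda\alpha}\Big).$$
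*The supremum is unchanged if $H$ must satisfy Assumptions 3.1 and 3.3.*

The idea is as follows. Fact 4.2 says that the planner earns more than the monopolist even conditional on the product being good. If he discovers it later, he must therefore be spending much less. But reviews cannot be very cheap, since otherwise the monopolist would have posted a lower bonus. The main difficulty is that the two follow different paths and pay their costs at different beliefs.

The supremum is approached by a majority with one common cost, together with a small cheaper minority whose costs leave the monopolist indifferent over a range of bonuses. These distributions violate Assumption 3.2. Under that assumption $K$ remains an upper bound, but we do not claim that it is sharp.

### 4.4 Comparative Statics

Holding $g$ and $s$ fixed, $K$ increases in $\alpha$ and in $\lambda/r$. As $\lambda/r\to\infty$, it tends to $1+\frac{\alpha}{e(1-\alpha)}$. So for a long-shot product under Partial Coverage, the ranking of discovery indices suggested by ZCW is nearly correct for every cost distribution. For $g=2s$ and $\alpha=1/2$, the values are:

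| $\lambda/r$ | 1 | 2 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $K$ | 1.017 | 1.068 | 1.251 | 1.354 | 1.368 |

## 5 Immediate Revelation

In the examples built from (4), the monopolist pays everyone to report. ZCW call this Immediate Revelation and exclude it by Assumption 3.3. That assumption concerns only the top of the support, so it can be met by making very few consumers very reluctant to report.

**Lemma 5.1.** *Fix a market, and let $H$ satisfy Assumptions 3.1 and 3.2. There are distributions $H_n$ satisfying Assumptions 3.1–3.3 such that, for both $j$, the reporting rates converge to $q_j(\alpha)$ wherever $v_j(\alpha)>0$, and the discovery indices converge to $y_j(\alpha)$ for $\alpha\le\alpha^m$.*

Hence ruling out Immediate Revelation does not remove the reversals.

## 6 Conclusion

A monopolist who buys reviews marks down the bonus, but he also gains less than society from waiting for cheap reviewers. For smooth distributions with increasing virtual cost, the first effect dominates in all markets exactly when the average rent per review rises with the bonus. Under Partial Coverage, the second effect can raise the discovery index by any factor below $K$, and never by more than $K$. We have not determined the sharp factor for priors above the myopic cutoff, or within the class satisfying Assumption 3.2.

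## A Appendix: Proofs

We choose the time unit so that $r=1$; thus $\lambda$ stands for $\lambda/r$. Put $k=g+\lambda(g-s)$ and $a=\alpha^*=s/k$. Let $\psi_j$ be the inverse of $\phi_j$ on $[0,\infty)$, extended by zero to negative arguments. We drop $j$ when an argument applies to both decision makers. At $\alpha^m$, $v'$ denotes the left derivative.

### A.1 Proof of Lemma 4.1 (Value Functions)

Let $f(\alpha)=k(\alpha-a)$ for $\alpha\le\alpha^m$, and $f=0$ above $\alpha^m$. For $V=m+v$, expression (1) equals $f-\lambda\alpha[v+(1-\alpha)v']$. Set $v=0$ on $[0,a]$, and extend it continuously by solving
$$\lambda\alpha[v+(1-\alpha)v']=f(\alpha)-\psi(v),\qquad v(a)=0.\tag{A1}$$
A local solution exists on each side of $\alpha^m$ by Peano's theorem. It is unique going forward, because the implied $v'$ is decreasing in $v$. It is nonnegative, because $v'\ge0$ whenever $v\le0$. It extends to $[a,1)$, because $v'\le f/(\lambda\alpha(1-\alpha))$.

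We have $v'(a)=0$, and at $\alpha^m$ the derivative $v'$ jumps by $-g$, which cancels the kink of $m$. So $V=m+v$ is continuously differentiable. Also $B=\psi(v)\ge0$ from $a$ onward and $B<0$ below $a$. Hence $v=\phi(B)$ everywhere, which is the Bellman equation.

For $\alpha\in[a,\alpha^m]$, let $\hat v(\alpha)$ solve $\psi(\hat v)+s=\alpha(k-\lambda\hat v)$. Then $\hat v$ increases strictly from zero, and $v'$ has the sign of $\hat v-v$. So $v$ cannot rise above $\hat v$, and $v'\ge0$. Nor can $v$ be constant on an interval, since it would equal $\hat v$ there. This gives part 2. Above $\alpha^m$, (A1) shows that $v$ decreases strictly while positive and stays at zero afterwards.

Maximizers in (2) are subgradients of $\phi$. They are therefore monotone in $B$, and unique outside a countable set of values of $B$. Where $v>0$ they satisfy $q\ge v/B>0$. Thus the policy in part 3 generates a well-defined path.

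It remains to verify optimality. Any policy is described by its reporting rates $q_t$ before good news. Put $x_t=\lambda\int_0^tq_u\,du$, and integrate the derivative of
$$e^{-t}(\alpha_0e^{-x_t}+1-\alpha_0)V(\alpha_t).$$
Since $V$ is bounded on $[0,\alpha_0]$, the Bellman equation shows that the payoff is at most $V(\alpha_0)$, with equality for our policy. So $V$ is the value function. It is convex because every fixed plan of reporting rates and sales has a payoff affine in the prior.

Under Assumptions 3.1 and 3.2, $C_M'=\beta\circ Q$ and $C_P'=Q$ increase strictly from zero. Substituting the first-order conditions into (2) gives $v_j=I_j(c_j)$ until $c_j$ reaches $\bar c$. Finally, $I_M'=H\beta'$ and $I_P'=H$. ∎

### A.2 Formulas for the Learning Path

Along the optimal path without news, let $\sigma_t=\lambda q_t$ and $x_t=\int_0^t\sigma_u\,du$. Then $x_t$ is the fall in log odds, and $e^{-x_t}$ is the probability of no news in the good state. Let $t(x)=\int_0^xdx'/\sigma$ be the time needed to reach $x$, with $t(x)=\infty$ if it is never reached. Then
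$$y=\int_0^\infty\sigma_te^{-t-x_t}dt=1-\int_0^\infty e^{-t-x_t}dt=\int_0^\infty e^{-x-t(x)}dx.\tag{A2}$$

Let the prior be $\alpha\le\alpha^m$. The payoff of the optimal plan, viewed as an affine function of the prior, is the tangent to $V$ at $\alpha$. Evaluate it in the good and in the bad state. With $\gamma_t=s\sigma_t+\lambda C(q_t)$, this gives
$$\lambda[v+(1-\alpha)v']=ky-\int_0^\infty e^{-t-x_t}\gamma_t\,dt,\qquad \lambda[v-\alpha v']=-\int_0^\infty e^{-t}\gamma_t\,dt.\tag{A3}$$

The monopolist can always pay $\bar c$ until either good news arrives or the log odds have fallen by $X$, and in the latter case sell the safe product forever. Therefore, for $\alpha\le\alpha^m$,
$$v_M(\alpha)\ge\alpha\Big(g-s-\frac{\bar c}\lambda\Big)\frac{\lambda}{1+\lambda}\big(1-e^{-X-X/\lambda}\big)-(1-\alpha)\frac{(s+\bar c)X}\lambda.\tag{A4}$$

### A.3 Proof of Lemma 5.1 (Immediate Revelation)

**Lemma A.1.** *Fix a market, and let admissible $H_n$ converge weakly to an admissible $H$. Then $v_n\to v$ on $(0,1)$, and $y_n(\alpha)\to y(\alpha)$ for $\alpha\le\alpha^m$. Also $q_n(\alpha)\to q(\alpha)$ whenever $v(\alpha)>0$ and $\phi$ is differentiable at $B(\alpha)$.*

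*Proof.* For $B\ge0$ we have $\phi_M(B)=\max_{0\le b\le B}H(b)(B-b)$ and $\phi_P(B)=\int_0^BH$. Each changes by at most $\delta(1+B)$ when $H$ moves by Lévy distance $\delta$. So $\phi_n$ and $\psi_n$ converge locally uniformly.

By (A1), the $v_n$ are uniformly Lipschitz on compact subsets of $[a,1)$, and every limit point solves (A1). Uniqueness gives $v_n\to v$ and $B_n\to B$ locally uniformly. Subgradients of converging convex functions converge at points of differentiability, which gives the claim about $q_n$.

On compact subsets of $(a,\alpha^m]$, the rates $q_n\ge v_n/B_n$ are bounded away from zero and converge almost everywhere. So $t_n(x)\to t(x)$, and dominated convergence in (A2) gives $y_n\to y$. ∎

For Lemma 5.1, take $Q_n(q)=Q(q)+kq^n$ with $n\ge2$. Then $Q_n'>0$, $(qQ_n)''>0$ and $Q_n(1)>k>(1+\lambda)(g-s)$. These are Assumptions 3.1–3.3. Moreover $H_n\to H$ weakly, and both $\phi_j$ are differentiable because both $C_j$ are strictly convex. Apply Lemma A.1. ∎

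### A.4 Proof of Proposition 4.3 (Comparison of Learning Speeds)

Condition 1 is equivalent to $hI_P\le H^2$, that is, to $I_P\le I_M$. Under it,
$$I_P(c_M)\le I_M(c_M)\le v_M\le v_P.$$
So $c_M\le c_P$, which is condition 2. Condition 2 implies condition 3 by (A2).

Now suppose that condition 3 holds and condition 1 fails. By continuity, there are $0<c_1<c_2\le\bar c$ and $d$ with $I_M(c_2)<d<I_P(c_1)$. Consider markets with $g-s=d$ and $s=(1+\lambda)d$, where $\lambda$ is large. In log odds $\ell$, the interval $[a,\alpha^m]$ is $[0,\ln(1+\lambda)]$. We work on this interval.

Full information gives $v_P\le\alpha d<I_P(c_1)$, so $q_P\le H(c_1)$. For fixed $\ell>0$, (A4) with $X=\ell$ gives
$$\liminf_{\lambda\to\infty}v_M\ge d\,[\alpha(1-e^{-\ell})-(1-\alpha)\ell].$$
The right side tends to $d$ as $\ell\to\infty$. Fix $\ell_1$ at which it exceeds $I_M(c_2)$. For large $\lambda$, monotonicity of $v_M$ gives $q_M\ge H(c_2)$ for $\ell\ge\ell_1$. By (A2), we then have $y_M\ge1/2$ for $\ell\ge\ell_1+1$ and large $\lambda$.

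Let $F=\lambda(y_M-y_P)$. By (A1) and (A3),
$$(1+\lambda)d\,y_j=k\Big(1-\frac a\alpha\Big)-\frac{B_j}\alpha+\lambda\int_0^\infty e^{-t-x_t}C_j(q_t)\,dt.$$
The last term lies in $[0,\bar c]$. Also $\alpha\ge1/2$ and $0\le B_j\le\bar c+v_j\le\bar c+d$. Hence $|F|\le2+3\bar c/d$, uniformly in $\lambda$.

By (A2), $dy/d\ell=1-y-y/(\lambda q)$. Condition 3 says that $F\le0$. So for $\ell\ge\ell_1+1$,
$$\frac{dF}{d\ell}=-F+\frac{y_P}{q_P}-\frac{y_M}{q_M}\ge\frac12\Big(\frac1{H(c_1)}-\frac1{H(c_2)}\Big)>0.$$
This holds on an interval whose length tends to infinity with $\lambda$, contradicting the bound on $F$. ∎

### A.5 Proof of Proposition 4.4 (Excessive Reporting)

By Lemma 5.1, it suffices to obtain the strict inequalities within the family (4). For this family, $Q(q)=pq/(q+\rho)$ and
$$I_M(\bar c)=\frac{p\rho}{(1+\rho)^2}<p\rho,\qquad R(q)=p\rho\Big[\ln\Big(1+\frac q\rho\Big)-\frac q{q+\rho}\Big].$$
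So $q_M=1$ whenever $v_M\ge p\rho$. Also $R$ is increasing, and $R(q_P)\le v_P$ because $B_P\ge Q(q_P)$.

*Part 1.* We first show that
$$D=v_P-v_M\le D^*:=\max_q\frac{R(q)}{1+\lambda aq}.\tag{A5}$$
Suppose $D>D^*$ at some belief. There $q=q_P>0$. Since $v_M\ge qB_M-C_M(q)$ and $v_P=qB_P-C_P(q)$, we get
$$q(B_M-B_P)\le R(q)-D<\lambda aqD.$$
Then (3) gives $D'<0$. As $D(a)=0$, the function $D$ can never exceed $D^*$.

Put $\delta=\varepsilon/(2e^2)$. Choose $\rho<\delta$ so small that $\ln(1+1/\rho)\le(1+\lambda a\delta)\ln(1+\delta/\rho)$. Considering $q\le\delta$ and $q>\delta$ separately, we obtain $D^*\le p\rho\ln(1+\delta/\rho)$ for every $p$.

The value $v_M(\alpha)$ is bounded, and it is continuous in $p\ge0$ by Lemma A.1. At $p=0$ reports are free and $\psi(v)=v$. Then (A1) is linear and homogeneous above $\alpha^m$, so $v_M>0$ on all of $(a,1)$. Hence some $p>0$ satisfies $v_M(\alpha)=p\rho$. For this $p$ we have $q_M(\alpha)=1$. Moreover, $R(q_P)\le p\rho+D^*$ gives
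$$\ln(1+q_P/\rho)\le2+\ln(1+\delta/\rho).$$
Thus $q_P(\alpha)\le e^2(\rho+\delta)<\varepsilon$.

*Part 2.* Take $g-s=1$, $s=1+\lambda$, $\delta=\lambda^{-1/2}$, $p=\lambda(1-2\delta)$ and $\rho=\delta/p$, and let $\lambda\to\infty$.

Fix $N$. At beliefs whose log odds are at most $N$ below those of $\alpha^m$, we have $1-\alpha=O(\delta^2)$. There, (A4) with $X=1$ gives
$$v_M\ge\big(2(1-1/e)-o(1)\big)\delta>\delta=p\rho.$$
So $q_M=1$ at these beliefs, and $y_M(\alpha^m)\ge e^{-N/\lambda}(1-e^{-N})$. As $N$ is arbitrary, $y_M(\alpha^m)\to1$.

Suppose that $q_P(\alpha^m)\ge\varepsilon/\lambda$. By (1) and $v_P'\ge0$, at $\alpha^m$ we have
$$\lambda(1-v_P)\ge B_P\ge Q(\varepsilon/\lambda)\ge\lambda(1-2\delta-\delta/\varepsilon).$$
So $v_P\le(2+1/\varepsilon)\delta$. But
$$v_P\ge R(\varepsilon/\lambda)\ge\delta\big[\ln\big(\varepsilon(1-2\delta)/\delta\big)-1\big],$$
which is larger for small $\delta$. Hence, for large $\lambda$, we have $\sigma_t<\varepsilon$ along the planner's whole path, and $y_P(\alpha^m)<\varepsilon$. ∎

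### A.6 Proof of Proposition 4.5 (Largest Advantage)

Choose the money unit so that $k=1$, and hence $s=a$. On $[a,\alpha^m]$ define
$$\nu=\lambda v,\qquad\zeta=\nu',\qquad\xi=\nu+(1-\alpha)\zeta.$$
These functions are nonnegative and, by convexity, nondecreasing. Equations (A1) and (A3) become
$$B=\alpha-a-\alpha\xi,\qquad \xi=y-\int_0^\infty e^{-t-x_t}\gamma_t\,dt,\qquad \zeta=y+\int_0^\infty e^{-t}(1-e^{-x_t})\gamma_t\,dt.\tag{A6}$$
Fix a prior $\alpha_0\in(a,\alpha^m]$ and put
$$\hat\alpha=\alpha_0-a,\qquad\eta=\frac1{\lambda\alpha_0},\qquad\omega=e^{-1-\eta}.$$
Then $(1-\alpha_0)K(\alpha_0)=1-\alpha_0+\omega\hat\alpha$.

#### A.6.1 The Monopolist's Path

In this subsection, a subscript $t$ denotes the monopolist's function evaluated at his no-news belief $\alpha_t$. The quantities $\alpha_t,\sigma_t,B_t,\nu_t,\xi_t$ are nonincreasing in $t$. The Bellman equation gives $\gamma_t=(a+B_t)\sigma_t-\nu_t$, so $0\le\gamma_t\le\sigma_t$.

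We use Chebyshev's association inequality for the probability measure $e^{-t}dt$: two nonincreasing functions have nonnegative covariance. Applied to $\sigma_t$ and $e^{-x_t}$, it gives $y_0\ge(1-y_0)\int e^{-t}\sigma_t\,dt$. By (A6), $y_0\le\zeta_0\le\int e^{-t}\sigma_t\,dt$. The same argument applies from every belief on the path, so
$$y_t\le\zeta_t\le(1+\zeta_t)y_t.\tag{A7}$$

Almost everywhere, $\dot\nu_t=\sigma_t\dot B_t$ and $\dot\nu_t=-\sigma_t\alpha_t(1-\alpha_t)\zeta_t$. Also $\psi$ is locally Lipschitz on $(0,\infty)$. So $B_t$ is absolutely continuous, and
$$\dot B_t=-\alpha_t(1-\alpha_t)\zeta_t=a+B_t-\alpha_t(1-\nu_t).\tag{A8}$$
This remains true after the path reaches $a$, if it does. Integrating gives $a+B_0\le\bar\alpha:=\int e^{-t}\alpha_t\,dt$. Since $\gamma_t\le(a+B_0)\sigma_t$, (A6) gives $\xi_0\ge y_0(1-\bar\alpha)$.

Let $\mathbb E_\pi$ denote expectation under the density $e^{-t-x_t}/(1-y_0)$. The association inequality for $\alpha_t$ and $e^{-x_t}$ gives $\mathbb E_\pi\alpha_t\ge\bar\alpha$. Therefore
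$$y_0\,\mathbb E_\pi[1-\alpha_t]\le\xi_0.\tag{A9}$$

We now compare two averages of the value of a report, one over waiting time and one over the date of discovery. Put $B^\pi=\mathbb E_\pi B_t$ and $\nu^\pi=\mathbb E_\pi\nu_t$. Let $B^\tau$ be the mean of $B_t$ under the density $\sigma_te^{-t-x_t}/y_0$. The two densities give $(t,\infty)$ the masses $e^{-t-x_t}(1-y_t)/(1-y_0)$ and $e^{-t-x_t}y_t/y_0$, respectively. Integration by parts and (A8) yield
$$\Gamma:=y_0(B^\tau-B^\pi)=\mathbb E_\pi\big[\alpha_t(1-\alpha_t)\zeta_t(y_0-y_t)\big].$$
We bound $\Gamma$ in two ways.

First, (A7) gives $\zeta_t(y_0-y_t)\le(1+\zeta_t)y_0^2/4$. Also $(1-\alpha_t)\zeta_t\le\xi_t\le\xi_0$. With (A9), it follows that $\Gamma\le\alpha_0y_0\xi_0/2$. Since $\alpha_0\xi_0=\hat\alpha-B_0\le\hat\alpha-B^\tau$,
$$2\Gamma\le y_0(\hat\alpha-B^\tau).\tag{A10}$$

Second, splitting the first integral in (A2) at $t$ gives $y_0-y_t\le1-e^{-x_t}$. Bayes' rule gives $\alpha_0-\alpha_t=\alpha_0(1-\alpha_t)(1-e^{-x_t})$. So the integrand of $\Gamma$ is at most $\zeta_t(\alpha_0-\alpha_t)$, which by convexity is at most $\nu_0-\nu_t$. Hence
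$$\Gamma\le\nu_0-\nu^\pi.\tag{A11}$$

Let $A=\xi_0-(1-\alpha_0)y_0$. By (A7), $A\ge\nu_0$. By (A6) and the formula for $\gamma_t$,
$$A=y_0(\hat\alpha-B^\tau)+(1-y_0)\nu^\pi.$$
We claim that, for all $w\in[0,y_0]$,
$$L(w):=w(1-\omega)(\hat\alpha-B^\pi)+(1-w)(1+\eta)\nu^\pi\le A+\eta\nu_0.\tag{A12}$$
Since $L$ is affine, it suffices to check the endpoints. At $w=0$, use $A\ge\nu_0\ge\nu^\pi$. At $w=y_0$,
$$A+\eta\nu_0-L(y_0)=\omega y_0(\hat\alpha-B^\tau)+\eta\big[\nu_0-(1-y_0)\nu^\pi\big]-(1-\omega)\Gamma.$$
This is nonnegative if $\Gamma\le0$. If $\Gamma>0$, then by (A10) and (A11) it is at least $(3\omega+\eta-1)\Gamma$. That is nonnegative because $3\omega\ge e^{-\eta}\ge1-\eta$.

#### A.6.2 The Upper Bound

The monopolist's optimality at date $t$ gives $Q(u)\ge B_t-v_t/u$ for every $u\in(0,1]$. Integrate this over $[\omega q,q]$, multiply by $\lambda$, and apply $\mathbb E_\pi$. For every $q$, we obtain
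$$\lambda C_P(q)\ge(1-\omega)B^\pi\lambda q-(1+\eta)\nu^\pi.\tag{A13}$$
Insert this into (A6) along the *planner's* path from $\alpha_0$. Using (A2),
$$\xi_P\le y_P\big[1-a-(1-\omega)B^\pi\big]+(1-y_P)(1+\eta)\nu^\pi=(1-\alpha_0)K(\alpha_0)y_P+L(y_P).\tag{A14}$$

Let $\mathcal S=\{\alpha\in[a,\alpha^m]:B_M-B_P\ge v_M\}$. This set is closed and contains $a$.

Suppose first that $\alpha_0\in\mathcal S$. We may assume that $y_P\le y_0$, since otherwise there is nothing to prove. By (A6),
$$\xi_P\ge\xi_0+\eta\nu_0=(1-\alpha_0)y_0+A+\eta\nu_0.$$
Together with (A12) and (A14), this gives $y_0\le K(\alpha_0)y_P$.

Suppose next that $\alpha_0\notin\mathcal S$. At any belief where $q_M>q_P$, the planner's optimality implies $Q(q_M)\ge B_P$. There
$$v_M=q_M\big(B_M-Q(q_M)\big)\le B_M-B_P.$$
So $q_M\le q_P$ outside $\mathcal S$. Let $\alpha_1$ be the largest point of $\mathcal S$ below $\alpha_0$, and let $X$ be their distance in log odds. Then $t_M(x)\ge t_P(x)$ on $[0,X]$, and by (A2),
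$$y_j(\alpha_0)=\int_0^Xe^{-x-t_j(x)}dx+e^{-X-t_j(X)}y_j(\alpha_1).$$
We have $y_M(\alpha_1)\le K(\alpha_1)y_P(\alpha_1)$, either by the first case or because both sides vanish at $a$. Since $1\le K(\alpha_1)\le K(\alpha_0)$, the bound holds at $\alpha_0$.

#### A.6.3 Sharpness

Put $\Xi=1-\alpha_0+(2+\eta)\omega\hat\alpha$ and fix $\delta\in(0,\Xi)$. For small $\varepsilon>0$, let
$$\theta=\lambda\varepsilon,\qquad\bar c=\hat\alpha-\alpha_0\theta(\Xi-\delta),\qquad p=\frac{\bar c}{1-\omega\varepsilon}.$$
Define an admissible distribution by
$$Q(q)=\begin{cases}p\max\{0,\,1-\omega\varepsilon/q\},&0<q\le\varepsilon,\\ \bar c,&q>\varepsilon.\end{cases}$$
Then $C_P(\varepsilon)=p\varepsilon[1-(2+\eta)\omega]$. We let $\varepsilon\to0$, so that $p$ and $\bar c$ tend to $\hat\alpha$.

*The planner.* Let $\alpha_1$ be the largest belief in $[a,\alpha_0]$ with $B_P\le\bar c$. Below it, $q_P\le\varepsilon$. So on $[a,\alpha_1]$,
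$$\xi_P\le y_P\le\theta,\qquad \alpha-a-\theta\le B_P\le\alpha-a.$$
In particular, $\alpha_1\ge a+\bar c\to\alpha_0$.

The path from $\alpha_1$ satisfies $\alpha_t\ge\alpha_1-\theta t$. For each fixed $t>0$ we therefore eventually have $(1-\omega)p<B_P(\alpha_t)<\bar c$, which means that $q_t=\varepsilon$. Dominated convergence in (A2) and (A6) gives
$$\frac{y_P(\alpha_1)}\theta\to1,\qquad\frac{\xi_P(\alpha_1)}\theta\to1-a-\hat\alpha[1-(2+\eta)\omega]=\Xi.$$
Hence $B_P(\alpha_1)\le\hat\alpha-\alpha_1\xi_P(\alpha_1)<\bar c$ for small $\varepsilon$. By continuity of $B_P$, this forces $\alpha_1=\alpha_0$.

*The monopolist.* Fact 4.2 and (A6) give $\xi_M\le\xi_P\le\theta$ on $[a,\alpha_0]$. So $\zeta_M\le\theta/(1-\alpha_0)$ there.

Since $Q(q)\ge p(1-\omega\varepsilon/q)$ for all $q$, we have $\phi_M(p)\le\omega\varepsilon p$. At the belief $a+\bar c=\alpha_0-O(\theta)$, we have $B_M\le\bar c\le p$, and so $\nu_M\le\omega\theta p$. The bound on $\zeta_M$ then gives
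$$\nu_M(\alpha_0)\le\omega\theta\hat\alpha+O(\theta^2).$$

He can also pay everyone, so $B_M\le\bar c+v_M$. At $\alpha_0$, (A6) turns this into $\xi_M\ge\theta(\Xi-\delta)-\eta\nu_M$. Therefore
$$(1-\alpha_0)\zeta_M\ge\theta(\Xi-\delta)-(1+\eta)\nu_M\ge\theta(1-\alpha_0+\omega\hat\alpha-\delta)-O(\theta^2).$$
By (A7), $y_M\ge\zeta_M/(1+\zeta_M)$. It follows that
$$\liminf_{\varepsilon\to0}\frac{y_M(\alpha_0)}{y_P(\alpha_0)}\ge K(\alpha_0)-\frac\delta{1-\alpha_0}.$$
Letting $\delta\to0$ proves sharpness.

Finally, every admissible $H$ is a weak limit of distributions satisfying Assumptions 3.1 and 3.3. To construct them, convolve $H$ with a smooth bump on $[0,1/n]$, and mix in the uniform distribution on $[0,\bar c+k+1]$ with weight $1/n$. By Lemma A.1, the supremum over this class is also $K(\alpha_0)$. ∎

### A.7 Numerical Example

Let $g=2$, $s=1$, $\lambda/r=400$ and $\alpha=1/2$. Take (4) with $p=25$ and $\rho=0.01$. Inequality (A4) with $X=2$ gives $v_M>0.33>p\rho$, so everyone reports under monopoly. Full information gives $v_P\le1/2$, while $R(0.19)=(\ln20-0.95)/4>1/2$. So fewer than 19% of consumers report under the planner.
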